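# Bayesian Inference with a Glassy Signal: No Hard Phase in the Dense Planted Spin Glass with a Sherrington–Kirkpatrick Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does replica symmetry breaking (RSB) in the prior make inference hard? We answer this question for a signal drawn from the zero-field Gaussian Sherrington–Kirkpatrick model, with known couplings, at any temperature in its spin glass phase. The signal is observed through a spiked Wigner matrix or through additive Gaussian noise. For every fixed positive signal strength we compute the limiting mutual information and the optimal mean square error. We prove that this error is reached, up to any fixed accuracy, in time nearly linear in the size of the input. In particular, arbitrarily weak observations allow the pure state of the signal to be found efficiently. The reason is that the marginal stability of a full RSB prior prevents message passing from stopping below the Edwards–Anderson overlap. The proofs use recent theorems of Lopatto and of Aronow and Lopatto on the prior. Graphs of fixed degree are not covered.

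## I. Introduction

For signals with independent components, the statistical and algorithmic limits of many inference problems are described by one replica symmetric equation [2]. Much less is known for strongly correlated signals. An extreme case is a sample of a spin glass at low temperature, where the prior has a hierarchy of pure states.

Dell'Abate and Budzynski [1] proposed a minimal model of this situation. The signal is a sample of an Ising model on a random regular graph, and noisy products of neighbouring spins are observed. For a prior in its RSB phase and weak observations, their cavity computation at degree 3 predicts a posterior with static RSB. They leave open whether inference in this region is easy, hard or impossible. Their simulations point to a hard phase, and they name dense models as a further direction.

We solve the dense version of the problem, in which the prior is the Sherrington–Kirkpatrick (SK) model. Throughout its spin glass phase, and at every positive signal strength, we prove the following.

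- The posterior overlap concentrates, up to sign, on the solution of a scalar equation. This solution exceeds the Edwards–Anderson parameter $Q$ of the prior, and tends to $Q$ as the signal strength vanishes.
- An algorithm with nearly linear running time reaches this overlap up to any fixed accuracy.

The whole glassy region is therefore easy. The second statement is the main one. The algorithm has to locate one specified pure state of a low-temperature spin glass, from data that carry an arbitrarily small amount of information per spin.

There are two restrictions. We treat the fully connected model only, so the prediction of [1] at degree 3 is not disproved. Also, the central argument is by contradiction. It shows that a number of iterations independent of the system size suffices, but it does not bound that number.

Section II defines the model and recalls what is known. Section III states the results and explains the mechanism. The proofs are in the appendices.

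## II. Set-up of the Problem

### A. Definition of the model

#### 1. The dense planted spin glass with a glassy prior

For vectors in $\mathbb R^N$ write $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and $|a|^2=\langle a,a\rangle$. Let $G,W$ be independent GOE matrices with off-diagonal variance $1/N$. The signal $s\in\{\pm1\}^N$ is drawn from
$$P_\kappa(s\mid G)\propto\exp\Big(\kappa\sum_{i<j}G_{ij}s_is_j\Big),\qquad \kappa>1 .$$
The observer knows $G$ and the parameters, and receives one of
$$Y=\frac{\sqrt\lambda}{N}ss^{\mathsf T}+W\quad\text{(matrix channel)},\qquad y=ts+\sqrt t\,z\quad\text{(vector channel)},$$
where $z$ is an independent standard Gaussian vector. By convention $t=0$ in the first case and $\lambda=0$ in the second. All parameters are fixed as $N\to\infty$, and "whp" means with probability tending to one.

The matrix channel is the formal limit of the model of [1] at large degree $d$, with prior coupling $-\kappa/\sqrt d$ and signal strength $\sqrt{\lambda/d}$ (compare [8]). The RSB region of the prior becomes $\kappa>1$. We use this correspondence only as motivation.

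#### 2. Known properties of the prior

Let $\mu$ be the Parisi measure and $x(u)=\mu([0,u])$. With primes denoting derivatives in $h$, define $\Phi(u,h)$ and a diffusion $X$ by
$$\partial_u\Phi+\tfrac{\kappa^2}{2}\big(\Phi''+x\,\Phi'^2\big)=0,\qquad\Phi(1,h)=\log\cosh h,\tag{1}$$
$$dX_u=\kappa^2x(u)M_u\,du+\kappa\,dB_u,\qquad X_0=0,\tag{2}$$
where $B$ is a standard Brownian motion and $M_u=\Phi'(u,X_u)$. Put $A_u=\kappa\Phi''(u,X_u)$. We use the following results.

**(F1) Full RSB** [3, Theorem 1.1]. The support of $\mu$ is an interval $[0,Q]$ with $0<Q<1$, and $Q$ is its only atom.

**(F2) Overlap structure** [4, Theorems 1.1 and 1.2]. The overlap array of independent samples from the prior converges in law to $(\epsilon_\ell\epsilon_{\ell'}R_{\ell\ell'})$. Here the $\epsilon_\ell$ are independent fair signs and $R$ is the array of the Ruelle cascade associated with $\mu$. It is ultrametric and satisfies the Ghirlanda–Guerra identities.

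**(F3) Parisi equation** ([7]; see [3, Section 2]). The function $\Phi\ge0$ is even in $h$, with $|\Phi'|\le1$ and $0<\Phi''\le1$. Its $h$-derivatives are bounded and jointly continuous. They and $\Phi$ depend continuously, in sup norm, on the measure used in (1). For $u\ge Q$ we have $\Phi=\log\cosh h+\kappa^2(1-u)/2$. Moreover $dM=A\,dB$, the drift of $A$ is $-\kappa xA^2$, and $\mathbb EM_u^2=u$ on the support of $\mu$. With (F1), this gives
$$\mathbb EM_u^2=u,\qquad \mathbb EA_u^2=1,\qquad \mathbb EA_u=\kappa\chi(u)\qquad(0\le u\le Q),\tag{3}$$
where $\chi(u)=\int_u^1x$. The middle identity expresses marginal stability.

**(F4) Parisi formula** ([5]; [6, Chapter 3]). The mean free entropy per spin tends to $\log2+\Phi(0,0)-\frac{\kappa^2}2\int_0^1ux(u)\,du$. The energy $N^{-1}\sum_{i<j}G_{ij}s_is_j$ tends to $\kappa\int_0^1ux(u)\,du$ in $L^1$.

#### 3. Relation with previous works

The matrix channel with an independent prior is solved in [9, 10]. For structured priors, [11] expresses its mutual information through that of the vector channel, which must then be computed for the prior at hand.

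The closest algorithmic result is due to El Alaoui, Montanari and Sellke [12]. They compute the posterior mean of the vector channel for the SK prior at high temperature, using contiguity with a planted model. That contiguity fails for $\kappa>1$. Later work such as [13] also concerns the replica symmetric regime.

Subag [14] and Montanari [15] exploit full RSB to construct *some* near-optimal configuration, by descending an arbitrary branch of the tree of states. Here the branch is prescribed, and has to be inferred.

Several of our tools are borrowed. Iterations that delete sites instead of subtracting an Onsager term were used by Chen and Tang [16]. The description of cavity fields by branching diffusions is due to Auffinger and Jagannath [17]. The area argument for optimality follows [9]. The use of a monotone error curve to bound a susceptibility at almost every noise level is familiar for exact posteriors [18], and we apply it to an algorithm. The main new step is the stability analysis of Appendix B.

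### B. Bayesian inference and Bayes optimality

The optimal errors in the two channels are
$$\mathrm{MMSE}^{\rm mat}_N=N^{-2}\,\mathbb E\big\|ss^{\mathsf T}-\mathbb E[ss^{\mathsf T}\mid G,Y]\big\|_F^2,\qquad \mathrm{MMSE}^{\rm vec}_N=\mathbb E\big|s-\mathbb E[s\mid G,y]\big|^2 .$$
They will be expressed through a single spin $s$ with $\mathbb E[s\mid X_Q]=\tanh X_Q$, observed in Gaussian noise. With $z$ standard normal, set
$$H_\gamma=X_Q+\gamma s+\sqrt\gamma z,\qquad F(\gamma)=\mathbb E\tanh^2H_\gamma,\qquad \mathcal I(\gamma)=I(s;H_\gamma\mid X_Q).$$
For $\lambda+t>0$, Lemma C1 shows that the equation
$$q=F(\gamma),\qquad\gamma=\kappa^2(q-Q)+\lambda q+t\tag{4}$$
has a unique solution $q=q(\lambda,t)$ in $[Q,1]$, and that $q>Q$.

## III. Results

### A. Phase diagram

In Theorems 1 and 2, $\kappa>1$ and the channel is either the matrix channel with $\lambda>0$ or the vector channel with $t>0$. The numbers $q,\gamma$ are given by (4).

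**Theorem 1 (optimal performance).** *The mutual information satisfies*
$$\frac1N I(s;\text{data}\mid G)\longrightarrow i(\lambda,t)=\mathcal I(\gamma)+\frac{\lambda+\kappa^2}{4}(1-q)^2-\frac{\kappa^2}{4}(1-Q)^2 .\tag{5}$$
*Moreover $\mathrm{MMSE}_N^{\rm mat}\to1-q^2$ and $\mathrm{MMSE}_N^{\rm vec}\to1-q$. In the matrix channel, two independent posterior samples satisfy $|\langle\sigma,\sigma'\rangle|\to q$ in probability.*

**Theorem 2 (no hard phase).** *For every $\varepsilon>0$ there is a randomized algorithm that takes $G$ and the data, uses $O(N^2\log N)$ real arithmetic operations, and returns $\hat s$ with $|\hat s|^2=q$ and*
$$|\langle\hat s,s\rangle|\ge q-\varepsilon\quad\text{whp}.$$
*In the vector channel this holds without the absolute value. The algorithm and the implied constant depend on $\kappa,\lambda,t,\varepsilon$.*

The limiting error of $\hat s\hat s^{\mathsf T}$, or of $\hat s$, is thus within $4\varepsilon$ of the optimum.

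The matrix channel has a discontinuity at $\lambda=0$. Without data the limiting error is $1-\int u^2d\mu$, by (F2). As $\lambda\downarrow0$ it tends to the strictly smaller value $1-Q^2$. There is no further discontinuity.

The glassy structure also always helps. Let $F_0\le F$ be the concave function obtained by setting $X_Q=0$. Then $q>F_0(\lambda q)$, so $q$ exceeds the optimal overlap for the uniform prior, which is the largest solution of $q=F_0(\lambda q)$ [9].

### B. A detailed picture of the phase diagram

#### 1. Leaving zero overlap

The signal has a large weight on the top of the spectrum of $G$. As a result, for every $\lambda>0$ and small $\theta>0$, the top eigenvector of $G+\theta Y$ is correlated with $s$. This allows us to simulate a weak vector channel (Appendix D).

#### 2. Crossing the glassy range of overlaps

Any weak vector channel reveals the whole ancestry of the signal in the tree of states.

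**Theorem 3 (ancestors).** *Let $\kappa>1$, $t>0$, $u\in[0,Q]$ and $\varepsilon>0$. From $(G,y)$, a randomized algorithm computes in $O(N^2)$ operations a vector $m$ with the following property. If $\sigma$ is a new sample from the prior and $R=\langle s,\sigma\rangle$, then whp the numbers*
$$|m|^2-u,\qquad\langle m,s\rangle-u,\qquad\langle m,\sigma\rangle-\operatorname{sgn}(R)\min(|R|,u)$$
*are all at most $\varepsilon$ in absolute value.*

To see why, suppose that message passing finds the ancestors only up to a level $u_0<Q$. By marginal stability, the unknown ancestors just beyond $u_0$ produce a marginal mode of the linearized iteration. Conditionally on the spin, the interaction between the cavity fields is stabilizing, so this mode must couple to the signal. The response to a small increase of $t$ is then infinite. But the performance is a bounded increasing function of $t$, so its derivative is finite almost everywhere.

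#### 3. Beyond the Edwards–Anderson overlap

Once the pure state is known, it acts as side information and the problem reduces to (4). Since $F$ is concave, no spurious solution can stop the iteration (Appendix C). Finally, the area under the error curve of the algorithm equals the entropy of the prior, which leaves no room for a better estimator (Appendix E).

## IV. Discussion and Perspectives

In the dense model, RSB in the prior produces neither static RSB in the posterior nor a hard phase. Our algorithm differs from the Belief Propagation tested in [1], since it may use all its earlier messages. A failure of Belief Propagation therefore need not indicate hardness.

The proof uses in an essential way that the support of $\mu$ has no gap. For priors with a gap, such as one-step RSB priors, we expect a hard phase at small signal strength, but we do not prove this. It would also be valuable to find an explicit iteration with a rate, and to extend the argument to graphs of fixed degree.

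## Appendix A: Message passing and the cavity method

### 1. The single-site model

Under a reference law $P_0$, take the following independent objects: a Brownian motion $(X_u)_{u\le1}$ with variance $\kappa^2$ per unit time, a fair sign $s$, a standard Brownian motion $\omega$, and two infinite sequences $\eta,\eta'$ of independent standard normals. Put $y_r=rs+\omega_r$, and define $dP=T\,dP_0$ by
$$T=\exp\Big(sX_1-\int\Phi(u,X_u)\,\mu(du)\Big)\le e^{|X_1|}.\tag{A1}$$
By (1) and Itô's formula, the Girsanov density of (2) is
$$\exp\int_0^1x(u)\,d\Phi(u,X_u)=\cosh(X_1)\,e^{-\int\Phi(u,X_u)\mu(du)}.$$
So under $P$ the process $X$ solves (2), and $\mathbb E[s\mid X]=\tanh X_1$. Expectations and norms $\|\cdot\|$ of single-site variables refer to $P$ and $L^2(P)$.

Let $\mathsf I=[0,Q]\cup\{*\}$, with $X_*=X_1$, $M_*=s$ and $A_*=0$. The *profile* of $U\in L^2(P)$ is the function
$$p_U(a)=\mathbb E[UM_a],\qquad a\in\mathsf I .$$
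It is continuous on $[0,Q]$.

By (3), $\mathbb E[M_aM_b]=\min(a,b)$, where $*$ counts as $1$. Hence $M_a\mapsto X_a/\kappa$ is an isometry from the closed span of the $M_a$ in $L^2(P)$ into $L^2(P_0)$. Extend it to a linear isometry $Z$ on all of $L^2(P)$, by mapping the orthogonal complement into the span of $\eta$. Under $P_0$, the variables $Z(U)$ and $X_a$ are jointly Gaussian, with
$$\operatorname{Cov}_0(Z(U),Z(V))=\mathbb E[UV],\qquad\operatorname{Cov}_0(Z(U),X_a)=\kappa\,p_U(a).\tag{A2}$$
By (A1), $Z$ is bounded from $L^2(P)$ to every $L^p(P)$ with $p<\infty$. Let $Z'$ be a linear isometry from $L^2(P)$ into the span of $\eta'$, and set
$$Z_Y(U)=\sqrt\lambda\,\mathbb E[sU]\,s+Z'(U).$$

### 2. Programs

A *program* consists of finitely many times $r\le t$ and bounded Lipschitz functions $f_1,\dots,f_k$. Let $\mathbf y$ list the $y_r$ at these times. The *outputs* of the program are
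$$U^j=f_j\big(\mathbf y;\ Z(U^l),Z_Y(U^l):l<j\big).$$

To run it at size $N$, first use Brownian bridges to generate from $y$ the paths $r\mapsto rs_i+\omega_{i,r}$ for $r\le t$. This gives data $\mathbf y_i$ at each site. Partition the sites into blocks, and let $[i]$ be the block of $i$. For $S\subseteq[N]$, put $w^j_i(S)=0$ if $i\notin S$, and otherwise
$$w_i^j(S)=f_j\Big(\mathbf y_i;\ \big(Gw^l(S\setminus[i])\big)_i,\ \big(Yw^l(S\setminus[i])\big)_i:l<j\Big).\tag{A3}$$
Write $w^j=w^j([N])$. With a fixed number of blocks, only boundedly many sets $S$ occur, so the cost is $O(N^2)$. Whenever we choose a program, its functions may be taken piecewise linear, by approximation.

In this appendix both observations may be present, with independent noises. Everything in it also holds if the drift $rs$ is replaced by $\tau rs$, for a constant $\tau$, both at size $N$ and in the single-site model. The outputs $U^j$ are continuous in $\tau$ in $L^2(P)$, by induction on $j$.

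Let $\mathbb P$ be the law at size $N$, including any fixed number of further samples from the prior. These samples and $s$ are called replicas. For a fixed set $D$ of sites, define $\mathbb P_D$ in the same way, after deleting from the Hamiltonian all terms that meet $D$. Under $\mathbb P_D$, the rows of $G$ indexed by $D$ are independent of the replicas.

The density $d\mathbb P/d\mathbb P_D$ is a product over replicas. Each factor is the exponential of the deleted terms, divided by its Gibbs average. The deleted terms are Gaussian with bounded variance. The Gibbs average is at least $1$ and has bounded mean. So the density is bounded in $L^2$ and its logarithm is tight. In particular $\mathbb P$ and $\mathbb P_D$ are mutually contiguous.

**Lemma A1.** *Let $w,\tilde w$ be defined by (A3) for two partitions with blocks of size at most $n$. If $S$ and $\tilde S$ each miss at most $n$ sites, then $\mathbb E|w^j(S)-\tilde w^j(\tilde S)|^2\le C_jn/N$.*

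*Proof.* Let $\Delta$ be a vector with $\Delta_i=0$, computed without using site $i$. We claim that
$$\mathbb E(G\Delta)_i^2+\mathbb E(Y\Delta)_i^2\le C\,\mathbb E|\Delta|^2.\tag{A4}$$
For $Y$ this holds because row $i$ of $W$ is independent of $(s,\Delta)$.

For $G$, put $h(\sigma)=\kappa\sum_{m\ne i}G_{im}\sigma_m$. The density $\varrho=d\mathbb P/d\mathbb P_{\{i\}}$ is $e^{s_ih(s)}$ divided by the Gibbs average of $\cosh h$. Since $\varrho\le e^{|h(s)|}$, integrating over row $i$ gives $\mathbb E(G\Delta)_i^2\le C\,\mathbb E_{\{i\}}|\Delta|^2$. By Jensen's inequality, the average of $\varrho$ over row $i$ is at least $e^{-\kappa^2/2}$. Hence $\mathbb E_{\{i\}}|\Delta|^2\le e^{\kappa^2/2}\mathbb E|\Delta|^2$, and (A4) follows.

Now use induction on $j$. The sites outside $S\cap\tilde S$ contribute $O(n/N)$. At the other sites, use the Lipschitz bound on $f_j$, then (A4), then the induction hypothesis with $2n$ in place of $n$. ∎

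### 3. State evolution

**Proposition A2.** *Take blocks of size one. Let $\sigma$ be a further replica and $R=\langle s,\sigma\rangle$. In probability,*
$$\langle w^j,w^l\rangle\to\mathbb E[U^jU^l],\qquad\langle w^j,s\rangle\to p_{U^j}(*),\qquad\langle w^j,\sigma\rangle-\operatorname{sgn}(R)\,p_{U^j}(|R|\wedge Q)\to0,\tag{A5}$$
$$\langle\sigma,Gs\rangle-2\kappa\operatorname{sgn}(R)\int_0^{|R|}\chi\to0.\tag{A6}$$

*Proof.* Assume (A5) for all indices below $j$. Let $\varphi_i$ be a bounded Lipschitz function of $s_i$, of $(Gs)_i$, and of the arguments of $f_j$ in (A3) with $S=[N]$. Let $\varphi$ be the same function of $s$, of $X_*/\kappa$, and of the single-site arguments. Flip every replica so that its overlap with $s$ is nonnegative.

We claim that $(R,\varphi_1,\sigma_1,\varphi_2,\sigma_2)$ has the following limit law. The overlap has law $\mu$. Given $R=u$, the two pairs $(\varphi_i,\sigma_i)$ are independent, $\varphi_i$ is distributed as $\varphi$, and $\varphi_i\sigma_i$ has mean $p_\varphi(u)$.

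*Removing two sites.* Take $D=\{1,2\}$. By Lemma A1 and (A4), we may replace $w^l([N]\setminus\{i\})$ by $w^l(D^c)$. We may also discard the matrix entries inside $D$. Let $\sigma^0=s,\sigma^1=\sigma,\sigma^2,\dots$ be replicas under $\mathbb P_D$, and put $h_i^\ell=\kappa\sum_{m\notin D}G_{im}\sigma^\ell_m$. The density for the first two replicas is approximated by
$$\frac{\exp\sum_{i\in D}(s_ih_i^0+\sigma_ih_i^1)}{\big(n^{-1}\sum_{\ell=2}^{n+1}\cosh h_1^\ell\cosh h_2^\ell\big)^2}.\tag{A7}$$
The $L^1$ error is $O(n^{-1/2})+o_N(1)$, because the denominators are at least $1$. Flipping a replica does not change (A7).

Condition on the vectors $w^l(D^c)$ and on the replicas restricted to $D^c$. Their products with the deleted rows of $G$ and $W$ are Gaussian, with covariance given by their Gram matrix. So the expectation of (A7) times a bounded continuous test function is the expectation of a continuous function of this Gram matrix.

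*The limiting Gram matrix.* The system on $D^c$ is an SK model at inverse temperature $\kappa+O(1/N)$. The energy per spin is whp uniformly bounded, and it concentrates by (F4). This shift of temperature therefore changes the Gibbs measure by $o(1)$ in total variation, and (F2) applies under $\mathbb P_D$. As $\mu(\{0\})=0$, the overlaps of the flipped replicas converge to the cascade array. The other entries are given by the induction hypothesis, through Lemma A1 and contiguity.

The limiting Gaussian fields can be realized as follows, independently at the two sites. Give replica $\ell$ a Brownian path $X^\ell$ with variance $\kappa^2$ per unit time, such that $X^\ell$ and $X^{\ell'}$ branch at time $R_{\ell\ell'}$. Set $h^\ell=X^\ell_1$. For the fields of $w^l$, use copies of $Z(U^l)$ and $Z_Y(U^l)$ built from $X^0$ and fresh sequences $\eta,\eta'$. By (A2), these have the required covariances.

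*Reweighting.* First replace $\mu$ by a finitely supported measure with top atom $Q$, keeping the same Gaussian variables. We use the invariance of finite cascades [19, Lemma 3 and Theorem 7]. Reweighting the leaves by $e^\Psi$ preserves the law of the normalized weights. It tilts the increments along the tree at each level by the exponential of $x$ times the increment of the Parisi recursion started from $\Psi$. The tilted increments are independent of the new weights.

Here $\Psi$ is the sum of $\log\cosh X_Q$ over the two sites. The recursion is therefore the sum of the two functions $\Phi$, up to a constant, and the tilt factorizes over sites. On $[Q,1]$ each replica has its own increments, which are tilted by the numerator of (A7).

Thus the law of $R$ is unchanged, and given $R=u$ the sites are independent. At each site, $(X^0,s_i)$ has density $T$. The path $X^1$ follows $X^0$ until time $u$, and then solves (2) with independent noise. So $\sigma_i$ has conditional mean $M_u$.

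Now let the finitely supported measure tend to $\mu$. The expectations defined by (A7) converge because the overlap arrays do. The density $T$ and the variables $M_u$ converge by (F3). This proves the claim.

*Conclusion.* By exchangeability of the sites,
$$\mathbb E\Big(\frac1N\sum_i\varphi_i\sigma_i-p_\varphi(R\wedge Q)\Big)^2=\mathbb E\prod_{i=1,2}\big(\varphi_i\sigma_i-p_\varphi(R\wedge Q)\big)+o(1)\to0 .$$
Likewise $N^{-1}\sum_i\varphi_i\to\mathbb E\varphi$. The choices $\varphi=U^jU^l$, $U^js$ and $U^j$ complete the induction.

For (A6), take $\varphi$ to be a truncation of $X_*/\kappa$. The truncation can be removed because $|Gs|\le3$ whp. By (2) and (3),
$$\mathbb E[X_1M_u]=\kappa\int_0^u\mathbb EA_v\,dv+\kappa^2\int_0^1x(v)\min(u,v)\,dv=2\kappa^2\int_0^u\chi .\qquad∎$$

**Corollary A3.** *For every program and every $\varepsilon>0$, one can compute in $O(N^2)$ operations a vector that is whp within $\varepsilon$ of the vector $w^k$ of Proposition A2.*

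*Proof.* Use blocks of size at most $\delta N$, with $O(1/\delta)$ blocks. Lemma A1 bounds the mean square error by $C\delta$. We upgrade this to a bound that holds whp.

We show by induction that, in the setting of Lemma A1 with $n=\delta N$ and one of the two partitions made of single sites, the distance $|w^j(S)-\tilde w^j(\tilde S)|$ is at most $\epsilon_j(\delta)$ whp, uniformly in $S,\tilde S$, where $\epsilon_j(\delta)\to0$ as $\delta\to0$.

Fix an integer $p$ and a set $D$ of $p$ sites in $S\cap\tilde S$. Deleting $D$ from the set on which either recursion runs changes its vectors by $O(p/N)$ in mean square. This follows from (A4) by the induction of Lemma A1, applied to a single partition and two sets that differ by at most $p$ sites. So, up to $o(1)$, the fields at the sites of $D$ can be computed from vectors that do not use $D$.

By the induction hypothesis and contiguity, under $\mathbb P_D$ these vectors differ between the two recursions by at most $\epsilon=\max_{l<j}\epsilon_l(3\delta)$ whp. Condition on the system on $D^c$. Up to the negligible entries inside $D$, the density $d\mathbb P/d\mathbb P_D$ is at most $\prod_{i\in D}e^{|h_i^0|}$, and the rows are independent. Integrating them one at a time gives
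$$\mathbb E\prod_{i\in D}\big(w^j_i(S)-\tilde w_i^j(\tilde S)\big)^2\le(C\epsilon^2)^p+o(1),$$
with $C$ independent of $p$. Hence the $p$-th moment of $N^{-1}\sum_{i\in S\cap\tilde S}(w^j_i-\tilde w^j_i)^2$ is at most $(C\epsilon^2)^p+o(1)$ for every $p$. By Markov's inequality, this average is whp at most $2C\epsilon^2+\delta$. The remaining sites contribute $O(\delta)$. This completes the induction, and it remains to take $\delta$ small. ∎

## Appendix B: Stability analysis

Let $\mathcal G_t$ be the completed $\sigma$-field generated by the outputs of all programs that use times $r\le t$ and do not use $Z_Y$. A bounded Lipschitz function of finitely many outputs is again an output, so the outputs are dense in $L^2(\mathcal G_t)$. By continuity of $Z$,
$$\mathcal G_t=\sigma\big((y_r)_{r\le t},\ Z(U):U\in L^2(\mathcal G_t)\big).\tag{B1}$$

**Proposition B1.** *For all $t>0$ and $u\in[0,Q]$, the variable $M_u$ is $\mathcal G_t$-measurable.*

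Theorem 3 follows: choose an output close to $M_u$, and apply Proposition A2 and Corollary A3.

The function $\hat q(t)=\|\mathbb E[s\mid\mathcal G_t]\|^2$ is nondecreasing, so it has a finite derivative almost everywhere. Since $\mathcal G_t$ increases with $t$, it suffices to prove the proposition at such a point $t$. Write $\mathcal G=\mathcal G_t$, $\Pi=\mathbb E[\,\cdot\mid\mathcal G]$ and $\xi_a=(1-\Pi)M_a$.

Suppose that the proposition fails, and let $u_0=\inf\{u\le Q:\xi_u\ne0\}$. Since $M_0=0$ and $M$ is continuous in $L^2$, we have $u_0<Q$ and $\xi_{u_0}=0$. Hence $X_{u_0}=\kappa Z(M_{u_0})$ is $\mathcal G$-measurable, and so is
$$A:=A_{u_0},\qquad 0<A\le\kappa,\qquad\mathbb EA^2=1 .$$

### 1. The linearized iteration

Introduce the signed measure $\nu=\delta_*-\mu$ on $\mathsf I$, and write $M(v)=\int v(a)M_a\,\nu(da)$. If the fields $(X_a)$ are shifted in the direction $\kappa v$, the derivatives are
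$$\partial M_b=v(b)A_b,\qquad\partial\log T=\kappa M(v).\tag{B2}$$

On the orthogonal complement of $L^2(\mathcal G)$, define the bounded operator
$$\mathcal LU=A\,(1-\Pi)Z(U).$$
For $U$ in this complement, (A2) and (B1) show that $Z(U)$ is independent of $(\mathcal G,s)$ under $P_0$. We have $p_{\mathcal LU}(b)=\mathbb E_0[A\,Z(U)\,\xi_b\,T]$. Gaussian integration by parts in $Z(U)$, with (B2), gives
$$p_{\mathcal LU}=Lp_U,\qquad(Lv)(b)=\alpha(b)v(b)+\int K(b,c)\,v(c)\,\nu(dc),\tag{B3}$$
where
$$\alpha(b)=\mathbb E[AA_b],\qquad K(b,c)=\kappa\,\mathbb E[A\,\xi_b\xi_c].$$
The kernel $K$ is positive semidefinite, $\alpha(*)=0$, and $\alpha\le1$ by (3). Let $e$ be the indicator function of $*$, and put $c_k=(L^ke)(*)$.

### 2. Response to an increase of the signal

**Lemma B2.** $\sum_{k\ge1}c_k^2\le\kappa^2\hat q'(t)<\infty$.

*Proof.* For $\delta>0$ let $z_0=(\omega_{t+\delta}-\omega_t)/\sqrt\delta$, and set
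$$V_0=A(1-\Pi)\frac{y_{t+\delta}-y_t}{\sqrt\delta}=\sqrt\delta\,A\xi_*+Az_0,\qquad V_k=\mathcal L^kV_0 .$$
Each $V_k$ is $\mathcal G_{t+\delta}$-measurable and orthogonal to $L^2(\mathcal G)$.

Let $z_{k+1}=Z(Az_k)$, and let $\mathcal F$ be generated by $\mathcal G$, $s$ and $(X_a)_{a\in\mathsf I}$. We claim that the $z_k$ are independent standard normals, independent of $\mathcal F$. If this holds up to $k$, then $Az_0,\dots,Az_k$ are orthonormal, because $\mathbb EA^2=1$. They are also orthogonal to $L^2(\mathcal F)$. By (A2) and (B1), the claim holds up to $k+1$ under $P_0$. It then holds under $P$, since $T$ is $\mathcal F$-measurable.

Therefore $V_k=\sqrt\delta\,\mathcal L^k(A\xi_*)+Az_k$. The profile of $A\xi_*$ is $Le/\kappa$, so (B3) gives $\mathbb E[sV_k]=\sqrt\delta\,c_{k+1}/\kappa$. Fix $n$ with $\sum_{k=1}^nc_k^2>0$, and take $V=\sum_{k<n}c_{k+1}V_k$. As $\delta\to0$,
$$\hat q(t+\delta)-\hat q(t)\ge\frac{\mathbb E[sV]^2}{\|V\|^2}=\frac{\delta}{\kappa^2}\sum_{k=1}^nc_k^2+o(\delta).$$
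Divide by $\delta$, and then let $n\to\infty$. ∎

### 3. The marginal mode

To a pair $(\alpha,K)$ we associate the operator $L$ of (B3) and the symmetric form
$$\mathcal E(f,v)=\int f\,(Lv-v)\,d\nu=\iint f(b)K(b,c)v(c)\,\nu(db)\nu(dc)+\int(1-\alpha)fv\,d\mu-f(*)v(*).$$

**Lemma B3.** *Let $\tilde K$ be a bounded positive semidefinite kernel. Let $0\le\tilde\alpha\le1$, with $\tilde\alpha(*)=0$ and $\tilde\alpha=1$ at no more than one point. Suppose that $\tilde Lv=v$ on $\mathsf I$, for some $v\not\equiv0$ that is continuous on $[0,Q]$. Then $\tilde{\mathcal E}(f,f)\ge0$ for every bounded $f$.*

*Proof.* We have $\tilde{\mathcal E}(\cdot,v)=0$. If $f(*)=0$, then $\tilde{\mathcal E}(f,f)\ge\int(1-\tilde\alpha)f^2d\mu\ge0$.

Suppose that $v(*)=0$. Then $v$ is nonzero on an interval, and (F1) gives $\tilde{\mathcal E}(v,v)>0$, a contradiction. So $v(*)\ne0$. Every $f$ is then of the form $f_0+cv$ with $f_0(*)=0$, and $\tilde{\mathcal E}(f,f)=\tilde{\mathcal E}(f_0,f_0)\ge0$. ∎

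The unit vectors $A_b$, $b\in[0,Q]$, are pairwise distinct. Indeed, for $b<b'$ the conditional law of $X_{b'}$ given $X_b$ has full support, and $\Phi''(b',\cdot)$ is not constant. By Cauchy–Schwarz, the hypothesis on $\tilde\alpha$ therefore holds whenever $\tilde\alpha(b)$ is the scalar product of $A_b$ with a fixed nonnegative unit vector.

**Lemma B4.** *For the pair $(\alpha,K)$ of (B3), $\mathcal E(f,f)\ge0$ for every bounded $f$.*

*Proof.* Choose a sequence $a\downarrow u_0$ with $\xi_a\ne0$, along which $\zeta_a=\xi_a/\|\xi_a\|$ converges weakly to some $\zeta$. Let $v_a$ be the profile of $\zeta_a$. Then $|v_a|\le1$, $v_a(a)=\|\xi_a\|$, and $v_a\to p_\zeta$ pointwise. With $\hat X_a=\kappa Z(\Pi M_a)$, which is $\mathcal G$-measurable, we have
$$M_a=\Phi'\big(a,\ \hat X_a+\kappa\|\xi_a\|Z(\zeta_a)\big).\tag{B4}$$

*Case 1: $p_\zeta\not\equiv0$.* Expand (B4) around $\hat X_a$, apply $1-\Pi$, and divide by $\|\xi_a\|$. In $L^2$, this gives
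$$\zeta_a=\kappa\Phi''(a,\hat X_a)\,(1-\Pi)Z(\zeta_a)+O(\|\xi_a\|).$$
The prefactor is bounded and tends to $A$ in probability, while $Z(\zeta_a)$ is bounded in $L^4$. Hence $\zeta_a-\mathcal L\zeta_a\to0$, and so $\mathcal L\zeta=\zeta$. Thus $Lp_\zeta=p_\zeta$, and Lemma B3 applies.

*Case 2: $p_\zeta\equiv0$.* Then $\int|v_a|\,d|\nu|\to0$. We construct a nearby operator for which $v_a$ is an exact eigenvector, by revealing $Z(\zeta_a)$ gradually.

Add an independent Brownian bridge to obtain a $P_0$-Brownian motion $(g_\theta)_{\theta\le1}$ with $g_1=Z(\zeta_a)$. Under $P_0$, it is independent of the collection formed by $\mathcal G$, $s$ and the variables $X_b-\kappa v_a(b)g_1$. Let $\mathcal G^\theta$ be generated by $\mathcal G$ and $(g_{\theta'})_{\theta'\le\theta}$.

The bounded $P$-martingale
$$\mathbb E[M_b\mid\mathcal G^\theta]=\frac{\mathbb E_0[M_bT\mid\mathcal G^\theta]}{\mathbb E_0[T\mid\mathcal G^\theta]}$$
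is continuous on $[0,1]$. Given $\mathcal G$, it is a smooth function of $(\theta,g_\theta)$ for $\theta<1$. By (B2), its derivative in $g_\theta$ is
$$D_b^\theta=v_a(b)\,\mathbb E[A_b\mid\mathcal G^\theta]+\kappa\operatorname{Cov}\big(M_b,M(v_a)\mid\mathcal G^\theta\big).\tag{B5}$$
By (B4), $M_a$ is $\mathcal G^1$-measurable. Quadratic variation is the same under $P$ and $P_0$, so
$$\mathbb E[\xi_a\xi_b]=\int_0^1\mathbb E[D_a^\theta D_b^\theta]\,d\theta\qquad(b\in\mathsf I).\tag{B6}$$

Put $\tilde A_\theta=D_a^\theta/\|\xi_a\|$. Taking $b=a$ in (B6) gives $\int_0^1\mathbb E\tilde A_\theta^2\,d\theta=1$.

We also have $\tilde A_\theta\ge0$. Indeed, given $\mathcal G$, the variable $M_a$ is an increasing function of $g_1$. The density of $g_1$ given $\mathcal G^\theta$ is proportional to $e^{g_1g_\theta/(1-\theta)}$ times a factor that does not involve $g_\theta$. So this law increases stochastically with $g_\theta$.

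Insert (B5) into (B6) and divide by $\|\xi_a\|$. The result is $v_a=\tilde Lv_a$, where
$$\tilde\alpha(b)=\int_0^1\mathbb E[\tilde A_\theta A_b]\,d\theta,\qquad\tilde K(b,c)=\kappa\int_0^1\mathbb E\big[\tilde A_\theta\operatorname{Cov}(M_b,M_c\mid\mathcal G^\theta)\big]\,d\theta .$$
Lemma B3 gives $\tilde{\mathcal E}(f,f)\ge0$.

It remains to let $a\downarrow u_0$. By (B5),
$$\tilde A_\theta=\mathbb E[A_a\mid\mathcal G^\theta]+\kappa\operatorname{Cov}(\zeta_a,M(v_a)\mid\mathcal G^\theta),$$
so that
$$\sup_\theta\|\tilde A_\theta-A\|\le\|A_a-A\|+\kappa\int|v_a|\,d|\nu|\to0 .$$
Since $A\ge0$ is $\mathcal G$-measurable,
$$\mathbb E\big[A\operatorname{Var}(M(f)\mid\mathcal G^\theta)\big]\le\mathbb E\big[A\operatorname{Var}(M(f)\mid\mathcal G)\big].$$
Hence $0\le\tilde{\mathcal E}(f,f)\le\mathcal E(f,f)+o(1)$. ∎

### 4. Proof of Proposition B1

By density, Lemma B4 extends to $f\in\mathbb R\oplus L^2(\mu)$. Let $K_*=K(\cdot,*)\in L^2(\mu)$. On $L^2(\mu)$, define $L_0f=\alpha f-\int K(\cdot,c)f(c)\mu(dc)$. This operator is self-adjoint, and $L_0\le1$.

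For small $\rho$, the Schur complement formula gives
$$C(\rho)S(\rho)=1,\qquad C(\rho)=\sum_{k\ge0}c_k\rho^k,\qquad S(\rho)=1-\rho K(*,*)+\rho^2\big(K_*,(1-\rho L_0)^{-1}K_*\big)_\mu .$$
The function $S$ is analytic on $[0,1)$, and so is $C$ by Lemma B2. The identity therefore holds on all of $[0,1)$. In particular $S$ does not vanish there, so $S>0$.

Take $f(*)=1$, and $f=\rho(1-\rho L_0)^{-1}K_*$ on $[0,Q]$. Then
$$(f,(1-L_0)f)_\mu\le(f,(\rho^{-1}-L_0)f)_\mu=(K_*,f)_\mu .$$
It follows that
$$0\le\mathcal E(f,f)=K(*,*)-2(K_*,f)_\mu+(f,(1-L_0)f)_\mu-1\le K(*,*)-(K_*,f)_\mu-1 .$$
This says that $S(\rho)\le1-\rho$. Hence $C(\rho)\ge(1-\rho)^{-1}$. But Lemma B2 and Cauchy–Schwarz give $C(\rho)=O((1-\rho)^{-1/2})$ as $\rho\uparrow1$. This is a contradiction. ∎

## Appendix C: The replica symmetric equation

**Lemma C1.** *The function $F$ is strictly increasing and strictly concave. For $\lambda+t>0$, equation (4) has a unique solution in $[Q,1]$. It lies in $(Q,1)$, is $C^1$ and nondecreasing in $\lambda$ and $t$, and tends to $Q$ as $\lambda+t\to0$. Every $q'\in[Q,1]$ with $q'\ge F(\kappa^2(q'-Q)+\lambda q'+t)$ is at least this solution.*

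*Proof.* By (A1), the joint density of $(s,X_Q)$ is proportional to $e^{sh}\rho_0(h)$. Here $\rho_0$ is a centred Gaussian density times $\mathbb E_0[e^{-\int\Phi\,d\mu}\mid X_Q=h]$. It is even. Since $\Phi$ is convex in $h$, Prékopa's theorem applied to Riemann sums shows that it is log-concave. (A stronger property is proved in [3].)

The joint density of $(s,H_\gamma)$ is then proportional to $e^{sh}\rho_\gamma(h)$, where $\rho_\gamma$ is a Gaussian convolution of $\rho_0$. Thus $\mathbb E[s\mid H_\gamma]=\tanh H_\gamma$, and $\rho_\gamma$ is even, positive, and nonincreasing on $[0,\infty)$.

Realize the noise in $H_\gamma$ as a Brownian motion in $\gamma$. Then $m_\gamma=\tanh H_\gamma$ is a martingale with diffusion coefficient $1-m_\gamma^2$. Itô's formula gives
$$F'=\mathbb E(1-m_\gamma^2)^2>0,\qquad F''=-2\,\mathbb E\big[(1-m_\gamma^2)^2(1-3m_\gamma^2)\big].$$
So $-F''$ is a positive multiple of $\int_0^\infty\rho_\gamma\phi$, with $\phi=3\operatorname{sech}^5-2\operatorname{sech}^3$. The function $\phi$ changes sign once, from positive to negative, at a point $h_0$. Also $\int_0^\infty\phi=\frac{9\pi}{16}-\frac\pi2>0$. Hence $\int_0^\infty\rho_\gamma\phi\ge\rho_\gamma(h_0)\int_0^\infty\phi>0$.

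The function $q'\mapsto F(\kappa^2(q'-Q)+\lambda q'+t)-q'$ is thus strictly concave. It is positive at $Q$, because $F(0)=Q$, and negative at $1$. It therefore has a unique zero, where its derivative is negative. This gives all the claims except the limit. For that, note that $\kappa^2F'(0)=\mathbb EA_Q^2=1$, so at $\lambda=t=0$ the only zero is $Q$. ∎

**Proposition C2.** *For $t>0$, $\lambda\ge0$ and $\varepsilon>0$, some program has an output $U$ with $\mathbb E[sU]/\|U\|>\sqrt{q(\lambda,t)}-\varepsilon$.*

*Proof.* Let $\mathcal H\supseteq\mathcal G_t$ be generated by the outputs of all programs, now allowing $Z_Y$ if $\lambda>0$. As before, the outputs are dense in $L^2(\mathcal H)$, and this space is stable under the maps that the programs use. Put $\bar s=\mathbb E[s\mid\mathcal H]$ and $q'=\|\bar s\|^2$.

By Proposition B1, $q'\ge Q$, and the profile of $\bar s-M_Q$ vanishes on $[0,Q]$. Its value at $*$ is $q'-Q$, which also equals $\|\bar s-M_Q\|^2$. By (A1) and (A2), given $s$ and $(X_u)_{u\le Q}$, the variable $\kappa Z(\bar s-M_Q)$ is Gaussian with mean $\kappa^2(q'-Q)s$ and variance $\kappa^2(q'-Q)$.

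Consider the $\mathcal H$-measurable variable
$$X_Q+\kappa Z(\bar s-M_Q)+\sqrt\lambda\,Z_Y(\bar s)+y_t .$$
Jointly with $s$, it is distributed as $H_{\gamma'}$ with $\gamma'=\kappa^2(q'-Q)+\lambda q'+t$. Hence $q'\ge F(\gamma')$, and Lemma C1 gives $q'\ge q(\lambda,t)$. Take $U$ close to $\bar s$. ∎

Run this program with $\lambda=0$, using Corollary A3, and rescale the result to have $|\hat s|^2=q$. By Proposition A2, this proves Theorem 2 for the vector channel.

## Appendix D: Spectral initialization

### 1. Weak recovery

**Lemma D1.** *For every $\lambda>0$ there is $c>0$ such that, in $O(N^2\log N)$ operations, one can compute from $(G,Y)$ a vector $\psi$ with $|\psi|=1$ and $|\langle\psi,s\rangle|\ge c$ whp.*

*Proof.* The function $\Phi''$ is even with bounded second derivative, and $\mathbb EX_u^4=O(u^2)$. So (3) gives
$$1-\kappa\chi(u)\le1-\kappa^2\chi(u)^2=\operatorname{Var}A_u\le Cu^2 .\tag{D1}$$

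*An approximate top eigenvector of $G$.* Fix $u\in(0,Q)$ and a large integer $n$. Choose $n$ disjoint open intervals in $(u,u+1/n)$. For each such interval $J$, the Ghirlanda–Guerra identities show that $k$ cascade replicas all have overlap outside $J$ with a given replica with probability $\prod_{\ell\le k}(1-\mu(J)/\ell)$. By (F1), this tends to $0$ as $k\to\infty$.

By (F2), with probability arbitrarily close to one we can therefore select, from a fixed number of replicas and their flips, one whose overlap with $s$ lies in each interval. By ultrametricity, their mutual overlaps also lie in $(u,u+1/n)$. By (A6), their average $m$ satisfies
$$|m|^2=u+O(1/n),\qquad\langle m,s\rangle=u+O(1/n),\qquad\langle m,Gm\rangle=2\kappa\int_0^u\chi+O(1/n).$$
For $n$ large, (D1) shows that $\bar m=m/|m|$ satisfies
$$\langle\bar m,s\rangle^2\ge u/2,\qquad\langle\bar m,G\bar m\rangle\ge2-Cu^2,$$
with $C$ independent of $u$. This vector is independent of $W$.

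*An outlier.* For $\theta>0$, put
$$\mathsf R=(2+\theta^2-G)^{-1},\qquad g=W\bar m,\qquad v=\bar m+\theta\mathsf Rg .$$
Whp $\mathsf R$ is bounded. The component of $g$ along $\bar m$ is negligible. The rest of $g$ is a standard Gaussian vector on $\bar m^\perp$, independent of the compression of $W$ to $\bar m^\perp$. Hence $\langle\bar m,\mathsf Rg\rangle$, $\langle s,\mathsf Rg\rangle$ and $\langle\mathsf Rg,W\mathsf Rg\rangle$ all tend to $0$. By the semicircle law,
$$\langle g,\mathsf Rg\rangle\to r_\theta=1+\theta^2/2-\theta\sqrt{1+\theta^2/4}\ \ge1-\theta .$$
Therefore
$$\begin{aligned}\langle v,(G+\theta Y-2-\theta^2)v\rangle&=\langle\bar m,G\bar m\rangle-2-\theta^2(1-r_\theta)+\theta\sqrt\lambda\,\langle\bar m,s\rangle^2+o(1)\\&\ge-Cu^2-\theta^3+\tfrac12\theta\sqrt\lambda\,u-o(1).\end{aligned}$$
Take $u=\theta^{3/2}$ with $\theta$ small. The right side is then positive, and $|v|$ is bounded. So whp the top eigenvalue of $G+\theta Y$ exceeds $2+\theta^2+2c_1$, for some $c_1>0$.

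Shifted power iteration from a random start finds in $O(\log N)$ steps a vector $\psi$ with $|\psi|=1$ and Rayleigh quotient above $2+\theta^2+c_1$, whp. On the other hand, $\|G+\theta W\|_{\rm op}\to2\sqrt{1+\theta^2}\le2+\theta^2$. It follows that $\theta\sqrt\lambda\langle\psi,s\rangle^2\ge c_1-o(1)$. ∎

### 2. Proof of Theorem 2 for the matrix channel

Choose $\lambda_1>0$ small and put $\lambda_2=\lambda-3\lambda_1$, so that $q(\lambda_2,0)$ is close to $q(\lambda,0)$. Mix $Y$ with three fresh GOE matrices by an orthogonal $4\times4$ matrix. This produces observations $Y^1,\dots,Y^4$ with independent noises and strengths $\lambda_1,\lambda_1,\lambda_1,\lambda_2$.

Apply Lemma D1 to $Y^1$, and multiply $\psi$ by an independent fair sign. Let $\rho=\langle\psi,s\rangle$ and
$$\hat\rho=\max\big(c,\ \lambda_1^{-1/4}|\langle\psi,Y^2\psi\rangle|^{1/2}\big).$$
Then $|\rho|/\hat\rho\to1$ in probability.

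Fix $0<t\le\lambda_1c^2/8$, and take a program from Proposition C2 for $(\lambda_2,t)$. By continuity, its guarantee persists for all drifts $\tau\in[1,1+\delta]$, for some $\delta\in(0,1]$. Draw $\tau_0$ uniformly from this interval, and with a fresh Gaussian vector $z$ set
$$a=\frac{\tau_0t}{\sqrt{\lambda_1}\,\hat\rho},\qquad y=aY^3\psi+\sqrt{t-a^2}\,z .$$
Note that $a^2\le t/2$. With $s'=\operatorname{sgn}(\rho)s$ and $\tau=\tau_0|\rho|/\hat\rho$, we have
$$y=\tau t\,s'+\mathcal N\big(0,\ tI+a^2\psi\psi^{\mathsf T}/N\big).$$

Compare this with the ideal model, in which $\tau$ is an independent uniform variable on $[1,1+\delta]$ and the noise is $\mathcal N(0,tI)$.

- The triple $(G,s',Y^4)$ has the same law as $(G,s,Y^4)$.
- Given $(G,s,\psi,\hat\rho,Y^4)$, the law of $\tau$ is whp within $o(1)$ of the uniform law in total variation.
- Given also $\tau$, the density of the noise with respect to $\mathcal N(0,tI)$ is bounded in $L^2$. Indeed, only one direction is affected, and its variance is at most $3t/2$.

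So an event of vanishing probability in the ideal model has vanishing probability here.

In the ideal model, apply Proposition A2 and Corollary A3 for each $\tau$, and then dominated convergence. The number of blocks does not depend on $\tau$. We conclude that the program, run on $(G,Y^4,y)$, returns $w$ with
$$\langle w,s'\rangle/|w|\ge\sqrt{q(\lambda_2,0)}-2\varepsilon\quad\text{whp}.$$
Rescale $w$ to have $|\hat s|^2=q$. Since $\lambda_1$ and $\varepsilon$ are arbitrarily small, the theorem follows. ∎

## Appendix E: Bayes optimality

### 1. The entropy of the prior

Write $\mathsf H$ for entropy. By (F4),
$$\frac1N\mathsf H(s\mid G)\to\mathsf h=\log2+\Phi(0,0)-\frac{3\kappa^2}2\int_0^1ux(u)\,du .$$
Let $J=\int_0^Qux(u)\,du$. Itô's formula and (3) give
$$\mathbb E\Phi(Q,X_Q)=\Phi(0,0)+\frac{\kappa^2}2J,\qquad\mathbb E[X_QM_Q]=\kappa^2\int_0^Q(\chi+ux)\,du=\kappa^2\big(Q(1-Q)+2J\big).$$
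For the single spin, $\mathsf H(s\mid X_Q)=\mathbb E[\log2\cosh X_Q-X_QM_Q]$. Using $\Phi(Q,h)=\log\cosh h+\kappa^2(1-Q)/2$ and $\int_0^1ux\,du=J+(1-Q^2)/2$, we obtain
$$\mathsf h=\mathsf H(s\mid X_Q)-\frac{\kappa^2}4(1-Q)^2.\tag{E1}$$

### 2. Proof of Theorem 1

The I-MMSE relation [20] gives $\mathcal I'=(1-F)/2$. Hence the expression (5) is stationary in $q$ at the solution of (4), and
$$\partial_\lambda i=\frac{1-q^2}4,\qquad\partial_ti=\frac{1-q}2 .$$
By Lemma C1, $i\to0$ as $\lambda+t\to0$. Moreover $\gamma\ge\lambda Q+t$ and $1-F(\gamma)\le e^{-\gamma/2}$. So (E1) shows that $i\to\mathsf h$ as $\lambda+t\to\infty$.

Consider the matrix channel. Write $i_N(\lambda)=N^{-1}I(s;Y\mid G)$ and $i(\lambda)=i(\lambda,0)$. The function $i_N$ is concave, with $i_N'=\mathrm{MMSE}^{\rm mat}_N/4$. Theorem 2 gives $\limsup_Ni_N'\le i'$ at every $\lambda>0$. By Fatou's lemma,
$$\limsup_N\big(i_N(\Lambda)-i_N(\lambda)\big)\le i(\Lambda)-i(\lambda)\qquad(0\le\lambda<\Lambda).\tag{E2}$$
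In particular $\limsup_Ni_N\le i$.

As $\Lambda\to\infty$ we have $q\to1$. By Theorem 2, the signs of $\hat s$ then agree with $s$ or with $-s$ on all but a vanishing fraction of sites. Fano's inequality gives $\lim_\Lambda\liminf_Ni_N(\Lambda)=\mathsf h$. Letting $\Lambda\to\infty$ in (E2) yields $\liminf_Ni_N(\lambda)\ge i(\lambda)$. This proves (5).

The derivatives of concave functions converge wherever their limit is differentiable. Hence $\mathrm{MMSE}^{\rm mat}_N\to1-q^2$. The vector channel is treated in the same way, with $i_N'=\mathrm{MMSE}^{\rm vec}_N/2$.

Finally, let $R$ be the overlap of two posterior samples in the matrix channel. Then $\mathbb ER^2=1-\mathrm{MMSE}^{\rm mat}_N\to q^2$. Let $\bar\sigma$ be the posterior mean of $\sigma\operatorname{sgn}\langle\sigma,\hat s\rangle$. Since $(\sigma,\hat s)$ has the same law as $(s,\hat s)$,
$$\mathbb E|R|\ge\mathbb E|\bar\sigma|^2\ge\frac{(\mathbb E\langle\bar\sigma,\hat s\rangle)^2}{q}=\frac{(\mathbb E|\langle s,\hat s\rangle|)^2}{q}\ge\frac{(q-\varepsilon)^2}{q}-o(1).$$
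As $\varepsilon$ is arbitrary, $\mathbb E(|R|-q)^2\to0$. ∎
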